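# How far is the equilibrium portfolio independent of the discount function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alia, Chighoub, Khelfallah and Vives found that, for logarithmic, power and exponential utility, the open-loop equilibrium portfolio of the Merton problem does not depend on the discount function and agrees with the feedback equilibrium portfolio. We determine how far these facts extend, for constant market coefficients, Lipschitz discount functions, and smooth utilities with a bounded ratio of prudence to risk aversion. There are exactly three cases. For HARA utilities with a common exponent, all discount functions give the same portfolio rule. For an explicit family built from two powers, different discount functions can share a rule, and we construct them. For all other utilities the rule determines the discount function. For proportional utilities satisfying an asymptotic condition, we also characterize when the rule at the initial date alone determines the whole discount function. Finally, if the discount function departs from an exponential at finite order at zero, a regular feedback equilibrium can use the open-loop portfolio only in the HARA case.

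**Key words:** Merton portfolio problem, non-exponential discounting, equilibrium strategies, HARA utility, inverse source problem.

## 1 Introduction

*Background*

An investor with a non-exponential discount function wants to revise her plan as time passes, so one looks for an equilibrium between her successive selves. Two notions are used in the Merton problem. In a feedback equilibrium, studied by Ekeland & Pirvu [9] and Marín-Solano & Navas [14], later selves react to the wealth they inherit. In an open-loop equilibrium they keep their control processes when an earlier self deviates.

Alia, Chighoub, Khelfallah & Vives [2] described the open-loop equilibrium for general utility and discount functions by a parabolic equation, which they solved for logarithmic, power and exponential utility. In all three cases the discount function drops out of the portfolio rule [2, Section 6.1], and the rule is also that of the feedback equilibrium [2, Remark 6.1]. Wherever these two facts hold, one can choose a portfolio without knowing the investor's time preference or the right notion of equilibrium.

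Alia [1] and Hamaguchi [10] later showed that open-loop equilibria solve an auxiliary time-consistent problem. On the feedback side, the independence of the portfolio was noted for logarithmic and power utility in [14], with a warning that it is not a general fact. Mbodji & Pirvu [15] compare equilibrium and precommitted strategies for power utility under stochastic volatility. Barro [3] showed that a logarithmic agent without commitment can behave like a time-consistent one.

The classical characterizations of HARA utility, by Cass & Stiglitz [5] and Merton [16], concern fund separation and linearity of the rules. The inverse problem of Black [4], He & Huang [11] and Cox, Hobson & Obłój [7] recovers preferences from consumption and portfolio together. To our knowledge, none of these works determines the utilities for which the two facts above hold.

*Novelty and Contribution*

We work with constant coefficients, Lipschitz discount functions, and $C^3$ utilities with a bounded ratio of prudence to risk aversion. A portfolio rule is the amount invested, as a function of the date and of current wealth.

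1. Theorem 3.1 lists all utilities for which even two discount functions share a portfolio rule. Besides the HARA utilities there is exactly one exceptional family. It contains the Inada utility with inverse marginal $y^{-1}+y^{-2}$, for which we give explicit pairs of decreasing discount functions with the same portfolio at every date and wealth.

2. Theorem 3.3 concerns a single date. Suppose that the bequest utility is a multiple of the consumption utility and that the asymptotic condition (H4) holds. Then the initial portfolio rule determines the discount function on all of $[0,T]$, unless risk tolerance is an exponential polynomial in log marginal utility. An arbitrarily small local perturbation of the logarithm thus turns complete independence into complete identification.

3. Theorem 4.2 concerns discount functions that depart from an exponential at finite order at zero, such as the hyperbolic ones. Outside the HARA case, no regular feedback equilibrium uses the open-loop portfolio. Nor does it coincide with the strategy of any time-consistent investor having the same utilities and a bounded time-dependent discount rate. This is a converse to equivalence results of Barro's type.

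*Structure of the paper*

Section 2 sets up the model. Section 3 treats discount functions with a common portfolio rule, and Section 4 treats feedback equilibria. Sections 5 and 6 give examples of utility and discount functions. Two technical propositions are proved in the Appendix.

## 2 Problem formulation

### 2.1 Notations

We write $\tau=T-t$ for the remaining time and $C$ for a generic constant. A function $f$ is *exponentially bounded* if $|f(z)|\le Ce^{C|z|}$. An *exponential polynomial* is a solution on $\mathbb R$ of a nontrivial homogeneous linear ODE with constant coefficients.

An estimate holds *weakly* if it holds after pairing with each test function in $C_c^\infty(\mathbb R)$. Derivatives in such estimates are distributions. Recall that if every test function annihilating $f_1,\dots,f_k$ also annihilates $f$, then $f$ is a linear combination of the $f_i$.

### 2.2 Financial market

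The filtration is generated by a $d$-dimensional Brownian motion $W$. With consumption rate $c$ and amounts $u_I$ in the stocks, wealth follows

$$dX=(r_0X+u_I^\top r-c)\,dt+u_I^\top\sigma\,dW. \tag{2.1}$$

**(H1)** The interest rate $r_0\ge0$, the excess return $r\in\mathbb R^d\setminus\{0\}$ and the invertible matrix $\sigma$ are constant.

Put $\Sigma=(\sigma\sigma^\top)^{-1}$ and $m^2=r^\top\Sigma r>0$.

### 2.3 Discount function and utility functions

At date $t$ the investor evaluates a strategy by

$$\mathbb E^t\Big[\int_t^T\lambda(t'-t)\varphi(c(t'))\,dt'+\lambda(T-t)h(X(T))\Big]. \tag{2.2}$$

**(H2)** A discount function is a Lipschitz map $\lambda:[0,T]\to(0,\infty)$ with $\lambda(0)=1$.

As in [2], monotonicity is not required. We write $\ell=\log\lambda$.

**(H3)** The function $\varphi$ is $C^3$ on an open interval, $\varphi''<0$, $\varphi'$ maps that interval onto $(0,\infty)$, and $\varphi'\varphi'''/(\varphi'')^2$ is bounded. The same holds for $h$.

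Define

$$g(z)=(\varphi')^{-1}(e^z),\qquad \bar g(z)=(h')^{-1}(e^z),\qquad \rho=-g',\qquad \bar\rho=-\bar g'.$$

Thus $\rho(z)>0$ is the risk tolerance $-\varphi'/\varphi''$ at marginal utility $e^z$. Since $\rho'/\rho=1-\varphi'\varphi'''/(\varphi'')^2$, the functions $g,\bar g$ and their first two derivatives are exponentially bounded.

**Definition 2.1.** We call $(\varphi,h)$ a *HARA pair* if $\rho$ and $\bar\rho$ are multiples of the same exponential $e^{\xi z}$. We call it a *two-power pair* if

$$\rho=b_1e^{\xi_1z}+b_2e^{\xi_2z},\qquad \bar\rho=\bar b_1e^{\xi_1z}+\bar b_2e^{\xi_2z},$$

with $\xi_1>\xi_2$, $b_i>0$ and $\bar b_i\ge0$.

The three cases solved in [2] are HARA pairs, with $\xi=-1$, $\xi=-1/(1-\gamma)$ and $\xi=0$.

### 2.4 The open-loop equilibrium

The equilibrium is given by the system (4.5)–(4.7) of [2], which we solve by the martingale method [8, 13]. Its adjoint processes are $p(\cdot\,;t)=\lambda(T-t)Y$, where

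$$dY=-r_0Y\,dt+\mathcal Q^\top dW,\qquad Y(T)=h'(X(T)).$$

The equilibrium conditions read $\varphi'(c(t))=\lambda(T-t)Y(t)$ and $Yr+\sigma\mathcal Q=0$. Hence $Z=\log Y$ satisfies

$$dZ=-(r_0+m^2/2)\,dt-(\sigma^{-1}r)^\top dW, \tag{2.3}$$

with $c(t)=g(Z(t)+\ell(T-t))$ and $X(T)=\bar g(Z(T))$.

Let $n_\tau$ be the centered Gaussian density of variance $m^2\tau$, and put

$$\nu_0=\frac{m^2}2-r_0,\qquad p_\tau(y)=e^{-r_0\tau}n_\tau(y-\nu_0\tau),\qquad P_\tau f(z)=\int f(z+y)p_\tau(y)\,dy.$$

The semigroup $P$ has generator $\mathcal L=\frac{m^2}2\partial_z^2+\nu_0\partial_z-r_0$. The function

$$F(\tau,z)=P_\tau\bar g(z)+\int_0^\tau P_{\tau-v}g(z+\ell(v))\,dv$$

is $C^{1,2}$ on $[0,T]\times\mathbb R$ and is the unique exponentially bounded solution of

$$F_\tau=\mathcal LF+g(z+\ell(\tau)),\qquad F(0,\cdot)=\bar g. \tag{2.4}$$

By Itô's formula, $X(t)=F(T-t,Z(t))$ solves (2.1), now read as a linear BSDE. It is therefore the only square-integrable solution. Moreover

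$$G(\tau,z):=-F_z(\tau,z)=P_\tau\bar\rho(z)+\int_0^\tau P_{\tau-v}\rho(z+\ell(v))\,dv>0. \tag{2.5}$$

So $F(\tau,\cdot)$ maps $\mathbb R$ bijectively onto an open interval $\mathcal X_\tau$. Its endpoints, $e^{-r_0\tau}\bar g(\pm\infty)+g(\pm\infty)\int_0^\tau e^{-r_0v}dv$, do not depend on $\lambda$. At wealth $x=F(\tau,z)$ the equilibrium strategy is

$$c=g(z+\ell(\tau)),\qquad u_I=R^\lambda(\tau,x)\,\Sigma r,\qquad R^\lambda(\tau,F(\tau,z)):=G(\tau,z). \tag{2.6}$$

These are formulas (4.3)–(4.4) of [2], for the solution $\theta$ of their equation (4.1) defined by $\theta(T-\tau,F(\tau,z))=e^z$. We call $R^\lambda$ the *portfolio rule*.

For a HARA or two-power pair, (2.5) gives $G=\sum_iA_i(\tau)e^{\xi_iz}$, where

$$A_i(\tau)=\bar b_ie^{\mu_i\tau}+b_i\int_0^\tau e^{\mu_i(\tau-v)}\lambda(v)^{\xi_i}dv,\qquad \mu_i=(1+\xi_i)\Big(\frac{m^2}2\xi_i-r_0\Big). \tag{2.7}$$

## 3 Equilibrium strategies with a common portfolio rule

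Objects attached to a second discount function $\tilde\lambda$ carry a tilde.

### 3.1 The rule at all dates

**Theorem 3.1.** *Let (H1)–(H3) hold.*

*(i) For a HARA pair, all discount functions give the same portfolio rule.*

*(ii) For a two-power pair, there are two different discount functions with the same portfolio rule. However, a given portfolio rule is compatible with at most two consumption rules at each date, and three discount functions with distinct derivatives at $0$ never share a portfolio rule.*

*(iii) For every other pair, $R^\lambda=R^{\tilde\lambda}$ implies $\lambda=\tilde\lambda$.*

The proof starts from the following lemma. It says that the two consumption rules differ by a time-dependent multiple of $R^\lambda$, a freedom that is also visible in Black's equation [4, 7].

**Lemma 3.2.** *For fixed $\tau$, we have $R^\lambda(\tau,\cdot)=R^{\tilde\lambda}(\tau,\cdot)$ if and only if $\tilde F(\tau,z)=F(\tau,z+\alpha)$ for some constant $\alpha$. The rules agree at all dates if and only if $\tilde\ell=\ell+s+\alpha$, where $s$ is Lipschitz, $\alpha$ is $C^1$, $s(0)=\alpha(0)=0$, and*

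$$\alpha'(\tau)\,G(\tau,z)=\int_0^{s(\tau)}\rho(z+\ell(\tau)+y)\,dy\quad\text{for all }\tau,z. \tag{3.1}$$

*In that case $\tilde F(\tau,z)=F(\tau,z+\alpha(\tau))$, and the second investor consumes $g(z+\ell+s)$ at wealth $F(\tau,z)$.*

**Proof.** The inverse of $F(\tau,\cdot)$ has derivative $-1/R^\lambda(\tau,\cdot)$ on $\mathcal X_\tau$. This gives the first assertion.

If the rules agree at all dates, then $F(\tau,\alpha(\tau))=\tilde F(\tau,0)$. So $\alpha$ is $C^1$ by the implicit function theorem, and $\alpha(0)=0$. For any such $\alpha$, the function $F(\tau,z+\alpha(\tau))$ solves the equation (2.4) of $\tilde\lambda$ exactly when

$$g(z+\ell)-\alpha'G(\tau,z)=g(z+\tilde\ell-\alpha)\quad\text{for all }\tau,z.$$

This is (3.1) with $s=\tilde\ell-\ell-\alpha$. Uniqueness for (2.4) gives the converse. ∎

**Proof of Theorem 3.1.** (i) If $\xi=0$, then $G$ depends neither on $z$ nor on $\lambda$, by (2.7). If $\xi\ne0$, integrating $F_z=-A(\tau)e^{\xi z}$ gives $R^\lambda=-\xi(x-x_\tau)$, where $x_\tau$ is the finite endpoint of $\mathcal X_\tau$.

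(iii) Let $\lambda\ne\tilde\lambda$ have the same rule. Then $s\not\equiv0$, since otherwise (3.1) gives $\alpha\equiv0$. Let $\tau_0$ be the left endpoint of a component of $\{s\neq0\}$, so that $s(\tau_0)=0$. Put $\rho_*=\rho(\cdot+\ell(\tau_0))$. For $\tau=\tau_0+\varepsilon$ with small $\varepsilon>0$, (3.1) becomes

$$G(\tau,z)=\beta_\varepsilon\int_0^1\rho_*\big(z+\ell(\tau)-\ell(\tau_0)+ys(\tau)\big)\,dy,\qquad \beta_\varepsilon=\frac{s(\tau)}{\alpha'(\tau)}>0. \tag{3.2}$$

Letting $\varepsilon\downarrow0$ shows that $\beta_\varepsilon\to\beta>0$ and $G(\tau_0,\cdot)=\beta\rho_*$.

By (2.5) and the semigroup property, the left side of (3.2) is, weakly,

$$\beta\rho_*+\varepsilon(\beta\mathcal L\rho_*+\rho_*)+o(\varepsilon).$$

Since $\ell$ and $s$ are Lipschitz, the right side is, weakly, a linear combination of $\rho_*$ and $\rho_*'$ plus $O(\varepsilon^2)$. Hence every test function annihilating $\rho_*$ and $\rho_*'$ annihilates $\mathcal L\rho_*$. As $m\ne0$, it follows that $\rho$ solves a second order linear ODE with real constant coefficients.

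Now $\rho$ is positive on $\mathbb R$. This excludes complex roots, a term $ze^{\xi z}$, and negative coefficients. So $\rho$ is a positive combination of one or two real exponentials.

By (2.5) and $G(\tau_0,\cdot)=\beta\rho_*$, the function $P_{\tau_0}\bar\rho$ lies in the span of these exponentials. The operator $P_{\tau_0}$ multiplies each of them by a positive constant. It is also injective on exponentially bounded continuous functions, by uniqueness of the two-sided Laplace transform. So $\bar\rho$ lies in the same span, and its coefficients are nonnegative because $\bar\rho>0$. The pair is therefore HARA or two-power.

(ii) For $\tau>0$ and $s\neq0$ put

$$k_i=\frac{b_i\lambda^{\xi_i}}{A_i},\qquad \kappa=\frac{\log(k_1/k_2)}{\xi_1-\xi_2},\qquad \psi(s)=\frac1{\xi_1-\xi_2}\log\frac{\int_0^se^{\xi_1y}dy}{\int_0^se^{\xi_2y}dy}.$$

The function $\psi$ extends smoothly to $\mathbb R$, with $\psi(0)=0$ and $\psi'(0)=1/2$. For $s\ne0$, the logarithmic derivative of $\int_0^se^{\xi y}dy$ in $s$ is $1/\int_0^se^{-\xi y}dy$, which increases strictly with $\xi$. Thus $\psi'>0$ everywhere.

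Comparing the coefficients of the two exponentials, (3.1) is equivalent to

$$\alpha'=k_1\int_0^se^{\xi_1y}dy,\qquad\text{and}\qquad s=0\ \text{ or }\ \psi(s)=-\kappa. \tag{3.3}$$

So at each date $s$ has at most one nonzero possible value, and there are at most two consumption rules.

At $\tau=0$, (3.1) gives $\alpha'(0)=0$. Hence $s'(0)=\tilde\ell'(0)-\ell'(0)$ whenever these derivatives exist. Three discount functions with distinct derivatives at $0$ would produce two different nonzero values of $s$ for small $\tau$, which is impossible.

It remains to construct a coincidence. Write

$$\kappa=\ell-\ell^*,\qquad \ell^*=\frac1{\xi_1-\xi_2}\log\frac{b_2A_1}{b_1A_2}.$$

Let $l$ be the value of $\ell^*(T)$ when $\lambda\equiv1$, and choose $\eta_0>0$ with $[-2\eta_0,2\eta_0]\subset\psi(\mathbb R)$. Let $\ell$ be piecewise linear, with values $0,\ 0,\ l-\eta_0,\ l+\eta_0$ at the points $0,\ T-2\varepsilon,\ T-\varepsilon,\ T$.

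By (2.7), $\sup_{[T-\varepsilon,T]}|\ell^*-l|\to0$ as $\varepsilon\to0$. So for small $\varepsilon$ we have $|\kappa|<2\eta_0$ on this interval and $\kappa(T-\varepsilon)<0<\kappa(T)$. Let $\tau_0$ be a zero of $\kappa$ there. Set $s=\psi^{-1}(-\kappa)1_{[\tau_0,T]}$, and define $\alpha$ by (3.3) with $\alpha(0)=0$.

Then $s$ is Lipschitz, and $\tilde\ell=\ell+s+\alpha$ gives the same rule by Lemma 3.2. Finally $\tilde\ell\ne\ell$. Otherwise $\tilde F=F$, so $\alpha\equiv s\equiv0$, whereas $s(T)\neq0$. ∎

### 3.2 The rule at a single date

We now take $h=a\varphi$ with $a>0$, as in all the examples of [2], and assume the following.

**(H4)** There are an exponential polynomial $\rho_0$, possibly zero, and $\xi_0\in\mathbb R$ such that $e^{-\xi_0z}(\rho-\rho_0)\in L^1(\mathbb R)$.

This condition is verified for two natural classes of utilities in Section 5.3.

**Theorem 3.3.** *Let (H1)–(H4) hold and let $h=a\varphi$. The map $\lambda\mapsto R^\lambda(T,\cdot)$, which assigns to a discount function the portfolio rule at date $t=0$, is injective if and only if $\rho$ is not an exponential polynomial.*

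We reduce the theorem to locating a moving heat source from the final temperature. For a continuous curve $\chi:[0,T]\to\mathbb R$, define

$$K_\chi(y)=p_T(y-\chi(0)+\log a)+\int_0^Tp_{T-v}(y-\chi(v))\,dv.$$

This function is continuous and has Gaussian decay.

**Proposition 3.4.** *If $K_{\chi_1}=K_{\chi_2}$, then $\chi_1=\chi_2$.*

**Proof.** See the Appendix.

**Proof of Theorem 3.3.** Suppose that $\rho$ is not an exponential polynomial and that the initial rules of $\lambda$ and $\tilde\lambda$ agree. Since $\bar\rho=\rho(\cdot-\log a)$, (2.5) reads

$$G(T,z)=\int\rho(z+y)K_\ell(y)\,dy.$$

By Lemma 3.2 there is a constant $\alpha$ such that $K=K_{\ell+\alpha}-K_{\tilde\ell}$ satisfies

$$\int\rho(z+y)K(y)\,dy=0\quad\text{for all }z.$$

Put $f=e^{-\xi_0z}(\rho-\rho_0)$, a nonzero element of $L^1$. Then

$$\int f(z+y)e^{\xi_0y}K(y)\,dy=-e^{-\xi_0z}\int\rho_0(z+y)K(y)\,dy.$$

The left side is integrable and the right side is an exponential polynomial. An integrable exponential polynomial is zero, since its Fourier transform is continuous and vanishes off a finite set. So both sides vanish.

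The Fourier transform of $f$ is nonzero on some interval, and that of $e^{\xi_0y}K$ is entire. Hence $K=0$. Proposition 3.4 gives $\ell+\alpha=\tilde\ell$, and evaluating at $0$ gives $\alpha=0$.

Conversely, let $\rho$ be an exponential polynomial. Then so is $g$, and its translates span a space of finite dimension $N$. This space contains $F(T,\cdot)$ for every $\lambda$. On a sphere in an $(N+1)$-dimensional linear space of functions $\ell$, the map $\ell\mapsto F(T,\cdot)$ is continuous. By the Borsuk–Ulam theorem it is not injective. ∎

## 4 Comparison with feedback equilibria

We take the first order characterization of [9, 14] as the definition. Let $\mathcal O=\{(t,x):0\le t\le T,\ x\in\mathcal X_{T-t}\}$. For Inada utilities on $(0,\infty)$ this is $[0,T]\times(0,\infty)$.

**Definition 4.1.** Continuous functions $(c,u_I)$ on $\mathcal O$ form a *regular feedback equilibrium* if the following conditions hold.

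- From every point of $\mathcal O$, (2.1) has a unique solution, it stays in $\mathcal O$, and $\mathbb E[\int_t^T|\varphi(c)|\,dt'+|h(X(T))|]$ is locally bounded on $\mathcal O$.
- The value $V(t,x)$ of (2.2) under this strategy has a positive derivative $V_x$ that is continuous on $\mathcal O$.
- For $t<T$, $V_{xx}$ exists and is negative, and
$$\varphi'(c)=V_x,\qquad u_I=-\frac{V_x}{V_{xx}}\Sigma r.$$

For exponential discounting the two notions of equilibrium agree, so some assumption on $\lambda$ is needed.

**(H5)** There are $\delta\in\mathbb R$, $\omega_0\ne0$ and $n>1$ such that $\ell(\tau)=-\delta\tau+\omega_0\tau^n+o(\tau^n)$ as $\tau\downarrow0$.

**Theorem 4.2.** *Let (H1)–(H3) and (H5) hold, and suppose that $(\varphi,h)$ is not a HARA pair. Then no regular feedback equilibrium for $\lambda$*

*(a) has the portfolio $R^\lambda\Sigma r$, whatever its consumption rule; or*

*(b) coincides with the strategy (2.6) of some discount function $\tilde\lambda$.*

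The strategy (2.6) of $\tilde\lambda$ is the classical Merton strategy for the time-consistent criterion

$$\mathbb E\Big[\int_0^T\frac{\varphi(c(t))}{\tilde\lambda(T-t)}\,dt+h(X(T))\Big];$$

see also [1, 10]. So (b) covers every bounded time-dependent discount rate. The theorem needs no existence result for feedback equilibria.

Put $q(y)=y^n+(1-y)^n-1$. This function is negative on $(0,1)$ and symmetric about $1/2$.

**Proposition 4.3.** *Let (H1)–(H3) and (H5) hold. Suppose that a regular feedback equilibrium has property (a) or (b), and in case (a) put $\tilde\lambda=\lambda$. Then $\tilde\lambda$ satisfies (H5) with the same constants. Moreover, there are numbers $\epsilon(\tau)=O(\tau^{n+1})$ and a function $\Delta$, with*

$$\Delta(\tau,\tau y)=\omega_0\tau^n(q(y)+o(1))\quad\text{uniformly in }y\in[0,1],$$

*such that, weakly as $\tau\downarrow0$,*

$$\epsilon(\tau)\,\tilde G(\tau,z+\delta\tau)=\int_0^\tau\Delta(\tau,v)\,P_{\tau-v}\rho(z+\delta\tau+\tilde\ell(v))\,dv+O(\tau^{2n+2}). \tag{4.1}$$

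**Proof.** See the Appendix.

**Proof of Theorem 4.2.** Assume (4.1). Let $S_\tau f=P_\tau f(\cdot+\delta\tau)$, a semigroup with generator $\mathcal M=\mathcal L+\delta\partial_z$. Let $\omega(v)=\tilde\ell(v)+\delta v$, so that $\omega(v)\sim\omega_0v^n$. By (2.5), equation (4.1) becomes

$$\epsilon(\tau)\Big[S_\tau\bar\rho+\int_0^\tau S_{\tau-v}\rho(\cdot+\omega(v))\,dv\Big]=\int_0^\tau\Delta(\tau,v)\,S_{\tau-v}\rho(\cdot+\omega(v))\,dv+O(\tau^{2n+2}). \tag{4.2}$$

Put $D(\tau)=\int_0^\tau\Delta(\tau,v)\,dv$. It has exact order $\tau^{n+1}$, and $\int_0^\tau|\Delta|\,dv=O(|D|)$. By the symmetry of $q$,

$$\int_0^\tau(\tau-v)\Delta(\tau,v)\,dv\sim\frac\tau2D(\tau).$$

Divide (4.2) by $D$. Since $\omega(v)=o(v)$, we get, weakly,

$$\frac{\epsilon(\tau)}{D(\tau)}\big[\bar\rho+\tau(\mathcal M\bar\rho+\rho)+o(\tau)\big]=\rho+\frac\tau2\mathcal M\rho+o(\tau). \tag{4.3}$$

At order zero this shows that $\epsilon/D\to\beta>0$ and $\beta\bar\rho=\rho$.

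Next pair (4.3) with a test function $\phi$ annihilating $\rho$, divide by $\tau$, and let $\tau\downarrow0$. This gives $\langle\mathcal M\rho,\phi\rangle=\frac12\langle\mathcal M\rho,\phi\rangle$. Hence $\mathcal M\rho=\nu\rho$ for a constant $\nu$. As in Section 3, $\rho$ is a positive combination of one or two exponentials. One exponential would give a HARA pair, so there are two, with exponents $\xi_1\ne\xi_2$.

Both exponentials satisfy $S_\tau e^{\xi_iz}=e^{\nu\tau}e^{\xi_iz}$. Pairing (4.2) with test functions that separate them gives, for $i=1,2$,

$$\epsilon(\tau)\Big[\frac{e^{\nu\tau}}\beta+\int_0^\tau e^{\nu(\tau-v)+\xi_i\omega(v)}dv\Big]=\int_0^\tau\Delta(\tau,v)\,e^{\nu(\tau-v)+\xi_i\omega(v)}dv+O(\tau^{2n+2}).$$

Subtract the two equations. The difference of the left sides is $O(\tau^{2n+2})$. The difference of the right sides is

$$(\xi_1-\xi_2)\,\omega_0^2\,\tau^{2n+1}\Big(\int_0^1q(y)y^n\,dy+o(1)\Big).$$

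The integral is negative, so this is a contradiction. ∎

## 5 Special utility functions

### 5.1 An Inada utility with twin discount functions

Let $\varphi=h$ and

$$\varphi'(x)=\frac{1+\sqrt{1+4x}}{2x},\qquad x>0.$$

The inverse marginal utility is $y^{-1}+y^{-2}$, so this is a two-power pair with $\xi_1=-1$ and $\xi_2=-2$. Put $\delta_*=r_0+m^2$. By (2.7),

$$\frac1{k_1}=\lambda(\tau)\Big(1+\int_0^\tau\frac{dv}{\lambda(v)}\Big),\qquad \frac1{k_2}=\lambda(\tau)^2\Big(e^{\delta_*\tau}+\int_0^\tau\frac{e^{\delta_*(\tau-v)}}{\lambda(v)^2}\,dv\Big).$$

Here $\psi(s)=\log\frac2{1+e^{-s}}$ and $\kappa(0)=0$. If $2k_1>k_2$ on $[0,T]$, we may take $s=\psi^{-1}(-\kappa)$ throughout in (3.3). Then

$$\tilde\lambda(\tau)=\lambda(\tau)\,\frac{k_2(\tau)}{2k_1(\tau)-k_2(\tau)}\exp\Big(2\int_0^\tau k_1\Big(1-\frac{k_1}{k_2}\Big)dv\Big) \tag{5.1}$$

has the same portfolio rule as $\lambda$.

For $\lambda=e^{-\delta_*\tau}$ we have $k_1=k_2$. So, for any horizon, (5.1) applies to every $\lambda$ close to $e^{-\delta_*\tau}$ in $C^1$, and both discount functions are then strictly decreasing. Differentiating (5.1) at $0$ gives

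$$-\lambda'(0)-\tilde\lambda'(0)=2\delta_*.$$

The two investors therefore have different initial discount rates whenever $-\lambda'(0)\ne\delta_*$. They consume differently, yet hold the same portfolio at every date and wealth. In particular, "three" in Theorem 3.1(ii) cannot be replaced by "two".

### 5.2 SAHARA utility

Let $\varphi=h$ be the utility on $\mathbb R$ with inverse marginal $y^{-\xi}-y^{\xi}$, where $\xi>0$. It belongs to the SAHARA class of Chen, Pelsser & Vellekoop [6]. Put $\mu=m^2\xi^2/2-r_0$. Then (2.7) gives

$$R^\lambda(\tau,x)=\xi\sqrt{x^2+4e^{2\mu\tau}B_+(\tau)B_-(\tau)},\qquad B_\pm(\tau)=1+\int_0^\tau e^{-\mu v}\big(e^{-\nu_0v}\lambda(v)\big)^{\pm\xi}dv.$$

Replacing $\lambda$ by $e^{2\nu_0\tau}/\lambda$ exchanges $B_+$ and $B_-$, so it leaves the rule unchanged. The dependence on the discount function is nevertheless unbounded. For $\lambda=e^{-\delta\tau}$ and any fixed $\tau>0$ and $x$, we have $R^\lambda(\tau,x)\to\infty$ as $\delta\to\infty$.

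### 5.3 Utilities for which one date is enough

In both examples below $h=a\varphi$, and Theorem 3.3 gives injectivity.

*Local perturbations.* Suppose that $\varphi$ satisfies (H3) and is not HARA, but agrees with a HARA utility for all large, or all small, consumption. Then $\rho$ equals an exponential $\rho_0$ on a half-line, so (H4) holds for a suitable $\xi_0$. Also $\rho\ne\rho_0$, so $\rho$ is not analytic and is not an exponential polynomial. This applies to $\log x$ plus any nonzero, compactly supported function that is small enough in $C^3$.

*Sums of powers.* Let $\varphi'(x)=\sum_{j=1}^Ja_jx^{-\gamma_j}$, with $J\ge2$, $a_j>0$ and $0<\gamma_1<\dots<\gamma_J$. Then (H3) holds. By the analytic implicit function theorem, near $z=-\infty$ the function $e^{z/\gamma_1}g(z)$ is a convergent power series in the variables $e^{(\gamma_j/\gamma_1-1)z}$, $j\geq2$.

Let $\rho_0$ collect the finitely many terms of the resulting expansion of $\rho$ that have nonpositive exponents. Take $\xi_0>0$ smaller than all the remaining exponents. Since $\rho$ and $\rho_0$ are bounded at $+\infty$, (H4) holds.

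If $\rho$ were an exponential polynomial, $g$ would be entire of exponential type. The identity $\sum_ja_jg^{-\gamma_j}=e^z$ would continue along every path avoiding the zeros of $g$. Its left side blows up on approaching a zero, so $g$ would have none. By Hadamard's theorem $g$ would be a single exponential, which contradicts $J\ge2$.

## 6 Special discount functions

### 6.1 Exponential discounting

For $\lambda=e^{-\delta\tau}$, (2.6) is the classical optimal strategy. Theorem 3.1 therefore has a consequence for the time-consistent model.

**Corollary 6.1.** *Under (H1) and (H3), three different constant discount rates give the same optimal portfolio rule if and only if $(\varphi,h)$ is a HARA pair.*

Two rates are not enough. In Section 5.2, any two rates with sum $2r_0-m^2$ give the same rule.

### 6.2 Non-constant discount rates

Condition (H5) holds for every non-exponential $\lambda$ that is real analytic on $[0,T]$. This includes hyperbolic discount functions and finite mixtures of distinct exponentials. It also holds for $\lambda(\tau)=\exp(-\int_0^\tau\delta(v)\,dv)$ whenever $\delta'(0)$ exists and is nonzero. For all these discount functions, the agreement of portfolios in [2, Remark 6.1] cannot be extended beyond HARA pairs. Theorem 4.2 does not cover discount functions that are exactly exponential near zero.

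## 7 Appendix

**Proof of Proposition 3.4.** We use unique continuation from outside the sources, a standard device in inverse source problems [12]. Replace $\chi_i(v)$ by $\chi_i(v)-\nu_0v$, and for $0<\tau\le T$ put

$$w_i(\tau,y)=n_\tau(y-\chi_i(0)+\log a)+\int_0^\tau e^{r_0v}n_{\tau-v}(y-\chi_i(v))\,dv,\qquad w=w_1-w_2.$$

The hypothesis says that $w(T,\cdot)=0$. The function $w$ is continuous for $\tau>0$ and solves $w_\tau=\frac{m^2}2w_{yy}$ off the two curves.

For fixed $\tau$, $w$ is real analytic in $y$ away from $\chi_1(\tau)$ and $\chi_2(\tau)$. Indeed, for complex $y$ near such a point and $v$ near $\tau$ we have $\operatorname{Re}(y-\chi_i(v))^2>0$. The integrands are then bounded by $C(\tau-v)^{-1/2}$.

*Step 1: $w$ vanishes outside the region between the curves.* Choose $M$ larger than all values of $\chi_i$ and than $\chi_i(0)-\log a$, for $i=1,2$. On $y\ge M$, the function $w$ is a bounded solution of the heat equation with zero initial data. Hence, for $x>0$,

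$$w(\tau,M+x)=\int_0^\tau w(\tau-v,M)\,\frac xv\,n_v(x)\,dv. \tag{A.1}$$

At $\tau=T$ the left side vanishes. After division by $x$ and the substitution $v\mapsto1/v$, the right side is a Laplace transform evaluated at $x^2/(2m^2)$. So $w(\cdot,M)=0$, and (A.1) gives $w=0$ for $y\geq M$.

By analyticity and continuity, $w(\tau,y)=0$ for $y\ge\max_i\chi_i(\tau)$. In the same way $w(\tau,y)=0$ for $y\le\min_i\chi_i(\tau)$. In particular $w$ vanishes on both curves.

*Step 2: the curves start together.* Suppose that $\chi_1(0)>\chi_2(0)$. Then $\chi_1>\chi_2$ on $[0,\tau]$ for small $\tau$. Each source of $w_1$ is closer to $M$ than the corresponding source of $w_2$, so $w(\tau,M)>0$. This contradicts Step 1. By symmetry, $\chi_1(0)=\chi_2(0)$. The first terms of $w_1$ and $w_2$ therefore cancel, and $w$ extends continuously to $\tau=0$ by zero.

*Step 3: conclusion.* The function $e^{-\tau}w$ is continuous and has compact support in $[0,T]\times\mathbb R$. A positive maximum would lie off the curves and at some $\tau>0$. There $w_\tau\ge w>0$ and $w_{yy}\le0$, contradicting the heat equation. The same argument applies to $-w$, so $w\equiv0$. Finally, for every $\tau$,

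$$0=\int y\,w(\tau,y)\,dy=\int_0^\tau e^{r_0v}(\chi_1(v)-\chi_2(v))\,dv.$$

Hence $\chi_1=\chi_2$. ∎

**Proof of Proposition 4.3.** Put

$$\Lambda(\tau,v)=\frac{\lambda(\tau-v)\lambda(v)}{\lambda(\tau)}.$$

By (H5), $\Lambda(\tau,\tau y)-1=\omega_0\tau^n(q(y)+o(1))$ uniformly in $y\in[0,1]$.

Let $\Phi=\varphi\circ g$ and $\bar\Phi=h\circ\bar g$, so that $\Phi'=-e^z\rho$ and $\bar\Phi'=-e^z\bar\rho$. Let $Q_\tau$ be the transition semigroup of (2.3). Completing the square gives $Q_\tau(e^zf)=e^zP_\tau f$, and therefore

$$\partial_zQ_\tau\Phi=-e^zP_\tau\rho,\qquad \partial_zQ_\tau\bar\Phi=-e^zP_\tau\bar\rho. \tag{A.2}$$

*Case (b).* Under the strategy (2.6) of $\tilde\lambda$, wealth is $\tilde F(T-t,Z(t))$ with $Z$ as in (2.3). Thus

$$\frac{V(T-\tau,\tilde F(\tau,z))}{\lambda(\tau)}=Q_\tau\bar\Phi(z)+\int_0^\tau\frac{\lambda(\tau-v)}{\lambda(\tau)}\,Q_{\tau-v}\Phi(z+\tilde\ell(v))\,dv.$$

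Also $V_x=\varphi'(c)=\tilde\lambda(\tau)e^z$. Put $\eta=\tilde\ell-\ell$. Differentiate in $z$ using (A.2), and subtract (2.5). We obtain

$$(e^{\eta(\tau)}-1)\tilde G(\tau,z)=\int_0^\tau\big(\Lambda(\tau,v)e^{\eta(v)}-1\big)P_{\tau-v}\rho(z+\tilde\ell(v))\,dv.$$

With $N(\tau)=\max_{[0,\tau]}|\eta|$, taking $z=0$ gives $N\le C\tau^{n+1}+C\tau N$. So $\eta=O(\tau^{n+1})$. The assertions follow with $\epsilon=e^\eta-1$ and $\Delta=\Lambda e^{\eta(v)}-1$.

*Case (a).* At $x=F(\tau,z)$, both $\log V_x$ and $z$ have $x$-derivative $-1/R^\lambda$. Hence

$$V_x=\lambda(\tau)e^{\eta(\tau)+z},\qquad c=g(z+\ell(\tau)+\eta(\tau)),$$

for a continuous function $\eta$ with $\eta(0)=0$. Again let $N(\tau)=\max_{[0,\tau]}|\eta|$. Write $c^0=g(z+\ell(\tau))$ for the open-loop consumption. Define

$$\begin{aligned}\bar V(\tau,z)&=V(T-\tau,F(\tau,z))/\lambda(\tau),\\ \Psi(\tau,z)&=Q_\tau\bar\Phi(z)+\int_0^\tau\frac{Q_{\tau-v}\Phi(z+\ell(v))}{\lambda(v)}\,dv,\\ E(\tau,z)&=\int_0^\tau(\Lambda(\tau,v)-1)\,\frac{Q_{\tau-v}\Phi(z+\ell(v))}{\lambda(v)}\,dv.\end{aligned}$$

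By (A.2), $\Psi_z=-e^zG$ and

$$\partial_z(\bar V-\Psi-E)=-e^z\Big[(e^\eta-1)G-\int_0^\tau(\Lambda(\tau,v)-1)P_{\tau-v}\rho(z+\ell(v))\,dv\Big]. \tag{A.3}$$

We claim that, locally uniformly in $z$,

$$\bar V-\Psi-E=O\big(\tau^{n+1}N+\tau N^2+e^{-1/(C\tau)}\big). \tag{A.4}$$

Start the feedback wealth at date $t=T-\tau$ from $F(\tau,z)$, and write it as $F(T-t',Z(t'))$. By Itô's formula, $Z$ satisfies (2.3) with the additional drift $(c-c^0)/G$. This drift is locally Lipschitz in the state, so $Z$ is strong Markov. Let $Z^0$ solve (2.3) from the same point, and let

$$\zeta=T\wedge\inf\{t'\ge t:|Z(t')-z|\ge1\}.$$

Before $\zeta$ the additional drift is $O(N)$. Hence $|Z-Z^0|\le C\tau N$ on $[t,\zeta]$, and $\mathbb P(\zeta<T)\le Ce^{-1/(C\tau)}$.

Apply Itô's formula to $\Psi(T-t',Z(t'))$. Using $\Psi_z=-e^zG$ and $\varphi'(c^0)=\lambda(T-t')e^Z$, we get

$$\mathbb E\,\Psi(T-\zeta,Z(\zeta))=\Psi(\tau,z)-\mathbb E\int_t^\zeta\frac{\varphi(c^0)+\varphi'(c^0)(c-c^0)}{\lambda(T-t')}\,dt'.$$

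On $\{\zeta=T\}$ we have $\Psi(0,Z(T))=h(X(T))$. On $\{\zeta<T\}$, the quantity $\Psi(T-\zeta,Z(\zeta))$ is bounded. So is the conditional expectation of the utility collected after $\zeta$, by Definition 4.1 and the strong Markov property. Since $\lambda(t'-t)/\lambda(\tau)=\Lambda(\tau,T-t')/\lambda(T-t')$, it follows that

$$\bar V-\Psi=\mathbb E\int_t^\zeta\frac{(\Lambda(\tau,T-t')-1)\varphi(c)+\big[\varphi(c)-\varphi(c^0)-\varphi'(c^0)(c-c^0)\big]}{\lambda(T-t')}\,dt'+O(e^{-1/(C\tau)}).$$

Before $\zeta$, the square bracket is $O(N^2)$, and $\varphi(c)=\Phi(Z^0+\ell(T-t'))+O(N)$. Also $\Lambda-1=O(\tau^n)$. After these replacements, extending the integral from $\zeta$ to $T$ produces $E$. By the Cauchy–Schwarz inequality the extension costs $O(\mathbb P(\zeta<T)^{1/2})$. This proves (A.4).

Now integrate (A.3) over $z\in[0,1]$ and use (A.4). Since $N$ is bounded, we get $N\le C\tau^{n+1}+C\tau N$, so $N=O(\tau^{n+1})$. The right side of (A.4) is therefore $O(\tau^{2n+2})$.

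Finally, pair (A.3) with $e^{-z}\phi(z-\delta\tau)$, where $\phi$ is a test function, and integrate by parts. This gives (4.1) with $\epsilon=e^\eta-1$ and $\Delta=\Lambda-1$. ∎
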